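\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\def\RR{{\mathbb{R}}}
\def\PP{{\mathbb{P}}}
\def\EE{{\mathbb{E}}}
\def\bigO{\mathcal{O}}
\def\DD{\mathcal{D}}
\DeclareMathOperator{\ori}{or}

\title[Connected envy-free cake cutting]{Exact envy-free cake cutting with connected pieces:\\ polynomial smoothed query complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stromquist proved that, for $n\geq 3$ players, no finite protocol always finds an envy-free division of a cake into $n$ intervals. We show that a small random perturbation of the preferences removes this obstruction. Take any $n$ non-atomic measures. For each player, cut the cake into $n$ intervals of equal value to her, and multiply these values by independent factors uniform in $[1-\sigma,1+\sigma]$, where $0<\sigma\leq 1/5$. We give a protocol that returns an exactly envy-free connected division for the perturbed measures and whose number $C$ of Robertson--Webb queries satisfies
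$$\PP(C>t)\leq \frac{256\,n^4}{\sigma t}.$$
In Ch\`eze's full independence model, taken with $3n$ witness intervals and with arbitrary but fixed preferences inside each of them, $n^3\ln^2 n$ queries suffice with probability tending to one. Only queries are counted, not the mediator's computations.

Both results come from one inequality. Suppose that the players are independent and that, in each \emph{fixed} division, the two best pieces of player $i$ are less than $\delta$ apart in value with probability at most $p_i$. Then, with probability at least $\prod_i(1-p_i)$, there is a connected division in which everyone prefers her own piece by at least $\delta$. The proof combines Sperner's lemma with polynomial interpolation.
\end{abstract}

\maketitle

\section*{Introduction}

A heterogeneous good, the cake $[0,1]$, has to be shared among $n\geq2$ players. The preferences of player $i$ are given by a non-atomic probability measure $\mu_i$. A division $[0,1]=\mathcal{C}_1\sqcup\dots\sqcup\mathcal{C}_n$ is \emph{envy-free} if $\mu_i(\mathcal{C}_i)\geq\mu_i(\mathcal{C}_j)$ for all $i,j$. It is \emph{connected} if every $\mathcal{C}_i$ is an interval. Connectedness is what one needs when the good is a strip of land or a period of time.

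We work in the Robertson--Webb model \cite{RW}, where a mediator learns about the measures through two kinds of queries:
\begin{enumerate}
\item $eval_i(x,y)$ returns $\mu_i([x,y])$;
\item $cut_i(x,a)$ returns a point $y$ with $\mu_i([x,y])=a$.
\end{enumerate}
The complexity of a protocol is its number of queries.

\medskip
When the shares may be unions of many intervals, envy-freeness is now known to be tractable. The first bounded protocol, by Aziz and Mackenzie \cite{AM}, had a tower of exponentials as its bound. Ch\`eze \cite{Cheze} then introduced two probabilistic models and showed that, in both, Webb's algorithm \cite{Webb} uses fewer than $n^{12}$ queries with high probability. Polynomial bounds for every input followed in 2026: in expectation by Mackenzie and Suzuki \cite{MSpoly} and by Farhadi and Hajiaghayi \cite{FH}, and deterministically, with $\bigO(n^7\log n)$ queries, by Aziz \cite{Aziz}.

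For connected divisions no such progress is possible. A connected envy-free division always exists \cite{Strom80,Woodall,Su}, but Stromquist \cite{Strom08} proved that for $n\geq3$ no protocol finds one on every input, even if the number of queries may depend on the input. Work on this problem has therefore taken two directions. One allows an envy of $\varepsilon$. Then $\bigO(n/\varepsilon)$ queries suffice \cite{BN}. The dependence on $1/\varepsilon$ is polylogarithmic for up to five players \cite{BN,HR,FHLT,MSconn} and polynomial for seven or more \cite{MSconn}. The other direction restricts the measures, for instance to explicitly given piecewise constant densities \cite{Alijani} or to monotone likelihood ratios \cite{BR}.

This leaves the following question, which is the one studied in \cite{Cheze}, asked in the setting where the worst case is known to be hopeless.

\medskip
\emph{Can an exactly envy-free connected division be found, with high probability, using a polynomial number of queries?}

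\medskip
We answer it positively in versions of both models of \cite{Cheze}. As there, the randomness concerns only the values of some \emph{witness intervals}. For each player $i$, fix a partition of $[0,1]$ into consecutive intervals $W_{i1},\dots,W_{im}$, and fix a non-atomic probability measure $\nu_{ij}$ on each $W_{ij}$. These data are arbitrary, they are unknown to the mediator, and they are chosen before any random draw. The partition may or may not be the same for all players. Given positive random weights $X_{ij}$, we put
$$\mu_i=\frac{1}{S_i}\sum_{j=1}^m X_{ij}\,\nu_{ij},\qquad S_i=\sum_{j=1}^m X_{ij}.$$

The first hypothesis is the full independence model. It says that the vectors $(\mu_i(W_{ij}))_j$ are independent and uniformly distributed on the simplex.

\medskip
\emph{$H_1(m)$: the $X_{ij}$ are independent exponential variables with mean $1$.}

\medskip
The second is a smoothed model in the sense of Spielman and Teng \cite{ST}. One should think of $X_{ij}$ as a prescribed value $a_{ij}$, with $\sum_j a_{ij}=1$, plus a noise.

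\medskip
\emph{$H_2(\varphi)$: the $X_{ij}$ are independent and have densities bounded by $\varphi$. Almost surely, $S_i\leq2$ and $\mu_i(W_{ij})\leq \frac{3}{2n}$ for all $i,j$.}

\medskip
The last hypothesis is a special case of the second, and it can be applied to any input. Let $0<\sigma\leq1/5$.

\medskip
\emph{$H_3(\sigma)$: arbitrary non-atomic probability measures $\lambda_1,\dots,\lambda_n$ are given, and $W_{i1},\dots,W_{in}$ is a partition into intervals with $\lambda_i(W_{ij})=1/n$. The measure $\mu_i$ is obtained by multiplying $\lambda_i$ by $1+\xi_{ij}$ on $W_{ij}$ and normalizing, where the $\xi_{ij}$ are independent and uniform in $[-\sigma,\sigma]$.}

\medskip
Here $X_{ij}=(1+\xi_{ij})/n$ and $(1+\sigma)/(1-\sigma)\leq3/2$, so $H_3(\sigma)$ implies $H_2(\varphi)$ with $\varphi=n/(2\sigma)$.

These hypotheses ask more than those of \cite{Cheze} in three respects. The $\nu_{ij}$ may not depend on the weights. In the first model we need $3n$ witness intervals instead of $n$. In the second, the noise must have a bounded density and no witness interval may be too valuable. Some condition of this last kind is unavoidable, see Remark~\ref{rem:coarse}.

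We write $C=C(\mu_1,\dots,\mu_n)$ for the number of queries made by our protocol, with $C=\infty$ if it does not stop.

\begin{Thm}\label{thm:main}
There is a deterministic protocol, which is given no information about the distribution of its input, with the following properties. Whenever it stops, it returns a connected envy-free division for $\mu_1,\dots,\mu_n$. Moreover, for all $n\geq2$ and $t>0$:
\begin{enumerate}
\item under $H_2(\varphi)$, and in particular under $H_3(\sigma)$, we have respectively
$$\PP(C>t)\leq\frac{512\,\varphi\, n^3}{t},\qquad \PP(C>t)\leq\frac{256\,n^4}{\sigma t};$$
\item under $H_1(m)$,
\begin{align*}
\PP(C>t)&\leq \frac{128\,n^2m\ln n}{t}+\bigO\Big(\frac1{\ln n}\Big)&&\text{if } m\geq3n,\\
\PP(C>t)&\leq \frac{16\,n^2m}{t}+\bigO\Big(\frac{\ln n}{n^2}\Big)&&\text{if } m\geq4n\ln n.
\end{align*}
\end{enumerate}
The implied constants are absolute.
\end{Thm}

Theorem~\ref{thm:main} follows from a result that holds for all independent random preferences. Let
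$$\DD=\{x\in\RR^n:\ x_k\geq0,\ x_1+\dots+x_n=1\}.$$
A point $x\in\DD$ cuts the cake into consecutive intervals $I_1(x),\dots,I_n(x)$ of lengths $x_1,\dots,x_n$. The \emph{gap} $g(\mu,x)$ is the largest of the $n$ numbers $\mu(I_k(x))$ minus the second largest, counted with multiplicity. For a random measure $\mu_i$ we set
$$p_i(\delta)=\sup_{x\in\DD}\ \PP\big(g(\mu_i,x)<\delta\big).$$
The supremum is outside the probability, so $p_i(\delta)$ concerns one player facing one fixed division.

\begin{Thm}\label{thm:general}
Let $\mu_1,\dots,\mu_n$ be independent random non-atomic probability measures on $[0,1]$, with arbitrary laws.
\begin{enumerate}
\item For every $\delta>0$, with probability at least $\prod_{i}(1-p_i(\delta))$ there is a connected division such that $\mu_i(\mathcal{C}_i)\geq\mu_i(\mathcal{C}_j)+\delta$ for all $i\neq j$.
\item For every $t>0$, the protocol of Theorem~\ref{thm:main} satisfies
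$$\PP(C\leq t)\geq\prod_{i=1}^n\big(1-p_i(8n/t)\big).$$
\end{enumerate}
\end{Thm}

An envy-free division depends on all the preferences, and it could a priori always be located where some player hesitates. Part (1) says that this dependence costs nothing: the bound is the one we would get if the division had been fixed in advance. Equality can occur, see Remark~\ref{rem:sharp}.

\begin{Cor}\label{cor:as}
Suppose that the $\mu_i$ are independent and that, for each fixed $x\in\DD$, each player almost surely has a unique best piece. Then the protocol stops almost surely.
\end{Cor}

\noindent\textbf{Examples.}

\noindent$\bullet$ Under $H_3(1/10)$ we get $\PP(C>n^5)\leq2560/n$. The noise may also vanish as $n$ grows: under $H_3(1/n)$, with $n\geq5$, we get $\PP(C>n^6)\leq 256/n$.

\noindent$\bullet$ Under $H_1(3n)$ we get $\PP(C>n^3\ln^2n)=\bigO(1/\ln n)$.

\noindent$\bullet$ One random number per player is enough for termination. Take any non-atomic probability measures $\lambda_i$, and let $\mu_i$ be proportional to $e^{\theta_iy}\,d\lambda_i(y)$. For two pieces of positive measure, the ratio of their values is strictly monotone in $\theta_i$, so they are tied for at most one $\theta_i$. By Corollary~\ref{cor:as}, the protocol stops for Lebesgue-almost every $(\theta_1,\dots,\theta_n)$.

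\medskip
We add two complements. If the densities are piecewise Lipschitz, with known breakpoints and constant, then under $H_2(\varphi)$ even the \emph{expected} number of queries can be made polynomial in $n$ and in the parameters of the model (Proposition~\ref{prop:exp}). And for each $n\geq7$, a lower bound from \cite{MSconn} implies that every protocol has a polynomial dependence on $1/\sigma$ and a polynomial tail in $t$ (Proposition~\ref{prop:lower}).

\medskip
\noindent\textbf{Strategy of the algorithm and structure of the paper}

The protocol asks for finer and finer quantiles until they certify that some connected division is envy-free. Quantiles are used in the same way for approximate envy-freeness in \cite{BN}. Raising the precision until a solution is certified, and bounding the precision through a gap, is the scheme of Beier and V\"ocking \cite{BV} for smoothed optimization problems. The cost of our protocol is governed by the largest \emph{margin} of a connected division. This margin plays the role that the smallest singular value of the witness matrix plays in \cite{Cheze}.

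The difficulty is to bound the margin from below. A union bound over a grid of divisions loses an exponential factor. We use instead a form of Sperner's lemma in which players may abstain. Without abstentions it is the argument of Simmons and Su \cite{Su}, see also \cite{Gale,Bapat}. With abstentions, we turn Sperner's lemma into an interpolation formula and count dimensions, as is customary in the polynomial method \cite{Alon}. The closest statement we know is the optimal colorful fractional Helly theorem of Bulavka, Goodarzi and Tancer \cite{BGT}. It gives a product bound of the same form for intersections of convex sets, by a dimension count in the exterior algebra.

Section~\ref{sec:algo} describes the protocol. Section~\ref{sec:compl} derives the theorems from two estimates and proves the complements. The estimate for the margin is proved in Section~\ref{sec:margin}, and the estimates for $p_i(\delta)$ in Section~\ref{sec:gap}.

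\section{The algorithm}\label{sec:algo}

\subsection{The margin of a connected division}
Endpoints have measure zero, so we describe a connected division by a point $x\in\DD$ and a permutation $\pi$: player $i$ receives $I_{\pi(i)}(x)$.

\begin{Def}
The \emph{margin} of $(x,\pi)$ is
$$\min_{i}\ \min_{l\neq\pi(i)}\ \Big(\mu_i\big(I_{\pi(i)}(x)\big)-\mu_i\big(I_l(x)\big)\Big).$$
We denote by $\Delta=\Delta(\mu_1,\dots,\mu_n)$ the largest margin of a connected division.
\end{Def}

The maps $x\mapsto\mu_i(I_k(x))$ are continuous, so the maximum exists. A division is envy-free exactly when its margin is non-negative. Thus $\Delta\geq0$ by the existence theorem, and $\Delta=0$ if, for example, two players have the same measure.

\subsection{A connected envy-free algorithm}
The \emph{marks of order $N$} of player $i$ are her answers to the queries $cut_i(0,r/N)$, $r=1,\dots,N-1$. When a query has several valid answers, any of them may be given. Let $q_{ik}(x)$ be the number of these marks that lie in $I_k(x)$, with the left endpoint excluded and the right endpoint included.

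\medskip
\noindent\texttt{Connected envy-free division algorithm}\\
\texttt{Input:} query access to $\mu_1,\dots,\mu_n$.\\
\texttt{Output:} a connected envy-free division.
\begin{enumerate}
\item Set $N:=2$.
\item Ask every player for those of her marks of order $N$ that are not yet known.
\item Look for a connected division $(x,\pi)$ such that
\begin{equation}\label{eq:test}
q_{i,\pi(i)}(x)\geq q_{il}(x)+2\qquad\text{for all $i$ and all $l\neq\pi(i)$.}
\end{equation}
\item If there is one, return it. Otherwise set $N:=2N$ and go to Step 2.
\end{enumerate}

\medskip
Step 3 uses no query and is a finite search. Indeed, moving each cut leftwards to the nearest mark of any player, or to $0$ if there is none, does not change the numbers $q_{ik}(x)$.

\begin{Lem}\label{lem:algo}
A division satisfying \eqref{eq:test} is envy-free. A division with margin at least $4/N$ satisfies \eqref{eq:test}.
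\end{Lem}

\begin{proof}
If player $i$ has exactly $r$ marks in $[0,y]$, then $r\leq N\mu_i([0,y])\leq r+1$. Applying this at both ends of $I_k(x)$ gives
$$\big|N\mu_i(I_k(x))-q_{ik}(x)\big|\leq1.$$
Hence $N\big(\mu_i(I_k(x))-\mu_i(I_l(x))\big)$ and $q_{ik}(x)-q_{il}(x)$ differ by at most $2$. Both claims follow.
\end{proof}

\section{Complexity analysis}\label{sec:compl}

\subsection{The number of queries in terms of the margin}

\begin{Lem}\label{lem:queries}
If $\Delta\geq8n/t$, then $C\leq t$.
\end{Lem}

\begin{proof}
Since $\Delta\leq1$, we have $t\geq8n$. Let $N$ be the largest power of two with $N\leq t/n$. Then $4/N<8n/t\leq\Delta$. By Lemma~\ref{lem:algo} the algorithm stops at order $N$ at the latest, after at most $n(N-1)\leq t$ queries.
\end{proof}

\begin{Rem}
If the budget $t$ is fixed in advance, all these queries can be asked at once. The bounds of Theorem~\ref{thm:main} therefore also bound the failure probability of a one-round protocol with $t$ queries.
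\end{Rem}

\subsection{Proofs of the theorems}
The next two propositions are proved in Sections~\ref{sec:margin} and~\ref{sec:gap}.

\begin{Prop}\label{prop:margin}
If $\mu_1,\dots,\mu_n$ are independent, then for every $\delta>0$,
$$\PP(\Delta\geq\delta)\geq\prod_{i=1}^n\big(1-p_i(\delta)\big).$$
\end{Prop}

\begin{Prop}\label{prop:gap}
For every $i$ and every $\delta>0$:
\begin{enumerate}
\item under $H_2(\varphi)$, $p_i(\delta)\leq64\,n\varphi\delta$;
\item under $H_1(m)$ with $m\geq3n$, $p_i(\delta)\leq16\,m\delta\ln n+\bigO\big(1/(n\ln n)\big)$;
\item under $H_1(m)$ with $m\geq4n\ln n$, $p_i(\delta)\leq2m\delta+\bigO\big(n^{-3}\ln n\big)$.
\end{enumerate}
\end{Prop}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
The output is correct by Lemma~\ref{lem:algo}. Part (1) of Theorem~\ref{thm:general} is Proposition~\ref{prop:margin}, and part (2) follows from it by Lemma~\ref{lem:queries}. In particular
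$$\PP(C>t)\leq\sum_{i=1}^np_i(8n/t).$$
Inserting the bounds of Proposition~\ref{prop:gap} gives Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
It is enough to show that $p_i(\delta)\to0$ as $\delta\to0$. Otherwise there are $c>0$, $\delta_r\to0$ and points $x_r\in\DD$ such that each event $\{g(\mu_i,x_r)<\delta_r\}$ has probability at least $c$. By compactness we may assume that $x_r\to x$. With probability at least $c$, infinitely many of these events occur. In that case $g(\mu_i,x)=0$ by continuity, which contradicts the hypothesis.
\end{proof}

\subsection{The expected number of queries}
A tail bound $\PP(C>t)\leq A/t$ does not make $\EE(C)$ finite. It does give
$$\EE\big(\min(C,A/\eta)\big)\leq A\big(1+\ln(1/\eta)\big)\qquad(0<\eta\leq1).$$
So we can interrupt the algorithm after $A/\eta$ queries and switch to the protocol of \cite{Aziz}. The result is always envy-free, it is connected with probability at least $1-\eta$, and the expected number of queries is at most $A(1+\ln(1/\eta))+\bigO(\eta\, n^7\log n)$.

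With some regularity, no fallback is needed.

\begin{Prop}\label{prop:exp}
Let the $\mu_i$ be independent, with $p_i(\delta)\leq K\delta$ for all $i$ and $\delta$. Suppose that the mediator knows a number $L>0$ and a partition of $[0,1]$ into $m$ intervals on each of which every $\mu_i$ has an $L$-Lipschitz density. Then there is a protocol that almost surely returns a connected envy-free division, and whose expected number of queries is at most
$$nm+4n\sqrt{nKL}.$$
Under $H_2(\varphi)$ one can take $K=64\,n\varphi$.
\end{Prop}

\begin{proof}
For $N=1,2,4,\dots$, evaluate $F_i(y)=\mu_i([0,y])$ at the multiples of $1/N$ and at the endpoints of the $m$ intervals. The piecewise linear interpolant of these values is within $L/(8N^2)$ of $F_i$. So the margin of any division, computed from the interpolants, is within $L/(2N^2)$ of its true margin.

Stop as soon as some division has interpolated margin at least $L/(2N^2)$. This can be decided by solving finitely many linear programs, and such a division is envy-free. The protocol stops when $\Delta\geq L/N^2$ at the latest. Hence the final $N$ is $1$ or is less than $2\sqrt{L/\Delta}$, and each player answers at most $m+2\sqrt{L/\Delta}$ queries. By Proposition~\ref{prop:margin} we have $\PP(\Delta<\delta)\leq nK\delta$, so
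\[
\EE\big(\Delta^{-1/2}\big)\leq\int_0^\infty\min\big(1,nKy^{-2}\big)\,dy=2\sqrt{nK}.\qedhere
\]
\end{proof}

\subsection{A lower bound}
A division is \emph{$\varepsilon$-envy-free} if its margin is at least $-\varepsilon$. We use the following result of Mackenzie and Suzuki \cite[Proposition~4.8]{MSconn}. For each fixed $n\geq7$, a randomized protocol that returns a connected $\varepsilon$-envy-free division with probability at least $2/3$ on every input makes $\Omega_n(\varepsilon^{-1/3})$ expected queries on some input.

\begin{Prop}\label{prop:lower}
For every $n\geq7$ there are $c_n,\varepsilon_n>0$ with the following property. Let $\sigma\leq1/5$ and $0<\varepsilon\leq\min(\sigma,\varepsilon_n)$. For every protocol there are $\lambda_1,\dots,\lambda_n$ such that, under $H_3(\sigma)$, with probability at least $\frac13(\varepsilon/\sigma)^{n^2}$, the protocol does not return a connected envy-free division within $c_n\varepsilon^{-1/3}$ queries.
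\end{Prop}

\begin{proof}
Given query access to the $\lambda_i$, draw the $\xi_{ij}$ uniformly in $[-\varepsilon,\varepsilon]$ and run the protocol on the resulting $\mu_i$ for at most $t$ queries. We have $\mu_i([0,y])=G_i(\lambda_i([0,y]))$, where $G_i$ is an increasing piecewise linear bijection of $[0,1]$ determined by the $\xi_{ij}$. Each query to $\mu_i$ can therefore be answered with two queries to $\lambda_i$.

If the output is envy-free for the $\mu_i$, then $(1-\varepsilon)\lambda_i(\mathcal{C}_j)\leq(1+\varepsilon)\lambda_i(\mathcal{C}_i)$ for $i\neq j$. So it is $\varepsilon$-envy-free for the $\lambda_i$. The simulation makes at most $2t$ queries. If $t=c_n\varepsilon^{-1/3}$ with $c_n$ and $\varepsilon$ small enough, it must thus fail with probability more than $1/3$ on some input $(\lambda_i)$.

Finally, the law of our $\xi_{ij}$ is the law prescribed by $H_3(\sigma)$ conditioned on the event $\max|\xi_{ij}|\leq\varepsilon$. This event has probability $(\varepsilon/\sigma)^{n^2}$.
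\end{proof}

Taking $\varepsilon=\sigma$ shows that $\Omega_n(\sigma^{-1/3})$ queries are needed as $\sigma\to0$. Letting $\varepsilon\to0$ shows that no protocol has a tail bound, uniform in the $\lambda_i$, that decays faster than every power of $t$.

\section{An estimate for $\PP(\Delta\geq\delta)$}\label{sec:margin}

This section proves Proposition~\ref{prop:margin}.

\subsection{Sperner's lemma with abstentions}
Consider a triangulation of $\DD$, and call its $(n-1)$-dimensional simplices \emph{cells}. We say that it is \emph{balanced} if its vertex set is partitioned as $V_1\sqcup\dots\sqcup V_n$ in such a way that each cell has one vertex in each $V_i$. Balanced triangulations of arbitrarily small mesh exist, as in \cite{Su}: take the barycentric subdivision of a fine triangulation, and put the barycenters of the faces of dimension $i-1$ in $V_i$. We write a cell as $\tau=(v^1,\dots,v^n)$ with $v^i\in V_i$.

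\begin{Def}
A \emph{ballot} of player $i$ is a map $b_i:V_i\to\{0,1,\dots,n\}$ such that $b_i(v)=k\geq1$ implies $v_k>0$. The value $0$ is an \emph{abstention}. Ballots $b_1,\dots,b_n$ are \emph{compatible} if some cell satisfies
$$\{b_1(v^1),\dots,b_n(v^n)\}=\{1,\dots,n\}.$$
\end{Def}

Sperner's lemma says that ballots without abstentions are always compatible. A single abstention can destroy this property. In the next theorem, every player may abstain at many vertices in every outcome.

\begin{Thm}\label{thm:sperner}
Fix a balanced triangulation of $\DD$. Let $b_1,\dots,b_n$ be independent random ballots, and let $p_i=\max_{v\in V_i}\PP(b_i(v)=0)$. Then
$$\PP(b_1,\dots,b_n\text{ are compatible})\geq\prod_{i=1}^n(1-p_i).$$
\end{Thm}

We start from the oriented form of Sperner's lemma \cite{BC}. Let $e_1,\dots,e_n$ be the standard basis of $\RR^n$, and let $\ori(\tau)\in\{-1,1\}$ be the sign of $\det(v^1,\dots,v^n)$. For ballots without abstentions,
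\begin{equation}\label{eq:oriented}
\sum_{\tau}\ori(\tau)\det\big(e_{b_1(v^1)},\dots,e_{b_n(v^n)}\big)=1.
\end{equation}
In other words, the simplicial map defined by the ballots, which sends each face of $\DD$ into itself, has degree one. This identity extends to signed votes.

\begin{Lem}\label{lem:linear}
Let $s_1,\dots,s_n\in\RR$. For each vertex $v$, let $u(v)\in\RR^n$ be such that $u(v)_k=0$ whenever $v_k=0$. Suppose that $\sum_ku(v)_k=s_i$ for all $v\in V_i$. Then
$$\sum_\tau\ori(\tau)\det\big(u(v^1),\dots,u(v^n)\big)=s_1\cdots s_n.$$
\end{Lem}

\begin{proof}
Suppose first that all $s_i$ equal $1$. Each $u(v)$ is then an affine combination of the vectors $e_k$ with $v_k>0$. A vertex occurs at most once in each determinant, so the left side is an affine function of each $u(v)$ when the others are fixed. Expanding one vertex at a time, we write it as an affine combination of sums of the form \eqref{eq:oriented}. It is therefore equal to $1$.

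If all $s_i$ are non-zero, divide $u(v)$ by $s_i$ for $v\in V_i$. In general, replace $u(v)$ by $u(v)+\eta v$, which replaces $s_i$ by $s_i+\eta$, and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sperner}]
There are finitely many ballots, and both sides of the inequality are continuous functions of the laws of the $b_i$. We may thus assume that all probabilities are rational. Then there are finite sets $\Omega_1,\dots,\Omega_n$ and ballots $b_{i,\omega}$, for $\omega\in\Omega_i$, such that $b_i$ has the law of $b_{i,\omega}$ with $\omega$ uniform in $\Omega_i$. We take each $\Omega_i$ to be a set of real numbers.

Let $G\subset\Omega_1\times\dots\times\Omega_n\subset\RR^n$ be the set of points $(\omega_1,\dots,\omega_n)$ for which $b_{1,\omega_1},\dots,b_{n,\omega_n}$ are compatible. Put $d_i=(1-p_i)|\Omega_i|$, which is an integer. By independence, what we have to prove is
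$$|G|\geq d_1\cdots d_n.$$
We may assume that every $d_i$ is positive.

For each $v\in V_i$, choose a set $A_v\subset\Omega_i$ of exactly $d_i$ elements $\omega$ with $b_{i,\omega}(v)\neq0$. Let $\ell_{v,\omega}$, $\omega\in A_v$, be the Lagrange polynomials for the nodes $A_v$. For every polynomial $Q$ in one variable of degree less than $d_i$,
\begin{equation}\label{eq:lagrange}
\sum_{\omega\in A_v}Q(\omega)\,\ell_{v,\omega}(y)=Q(y).
\end{equation}
The nodes depend on $v$, but the right side does not.

Let $\mathcal{P}$ be the space of real polynomials in $z_1,\dots,z_n$ of degree less than $d_i$ in $z_i$ for each $i$. We claim that, for all $P\in\mathcal{P}$ and $z\in\RR^n$,
\begin{multline}\label{eq:interp}
P(z)=\sum_{\tau=(v^1,\dots,v^n)}\ori(\tau)\sum_{(\omega_1,\dots,\omega_n)\in A_{v^1}\times\dots\times A_{v^n}}P(\omega_1,\dots,\omega_n)\\
\times\det\big(e_{b_{1,\omega_1}(v^1)},\dots,e_{b_{n,\omega_n}(v^n)}\big)\prod_{i=1}^n\ell_{v^i,\omega_i}(z_i).
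\end{multline}
By linearity it suffices to treat a product $P=Q_1(z_1)\cdots Q_n(z_n)$. Fix $z$, and for $v\in V_i$ put
$$u(v)=\sum_{\omega\in A_v}Q_i(\omega)\,\ell_{v,\omega}(z_i)\,e_{b_{i,\omega}(v)}.$$
By the definition of a ballot, $u(v)_k=0$ whenever $v_k=0$. By \eqref{eq:lagrange}, the coordinates of $u(v)$ add up to $Q_i(z_i)$ for every $v\in V_i$. Lemma~\ref{lem:linear} gives
$$P(z)=\sum_\tau\ori(\tau)\det\big(u(v^1),\dots,u(v^n)\big),$$
and expanding the determinants by multilinearity yields \eqref{eq:interp}.

A determinant in \eqref{eq:interp} is non-zero only if the $n$ votes are distinct, and then $(\omega_1,\dots,\omega_n)\in G$. So \eqref{eq:interp} recovers $P$ from its values on $G$. The restriction map $\mathcal{P}\to\RR^G$ is therefore injective, and $|G|\geq\dim\mathcal{P}=d_1\cdots d_n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:margin}}
For each integer $r\geq1$, take a balanced triangulation of mesh at most $1/r$. At a vertex $v\in V_i$, let player $i$ abstain if $g(\mu_i,v)<\delta$, and otherwise vote for her best piece among $I_1(v),\dots,I_n(v)$. This piece is unique and has positive value, hence positive length, so we have defined a ballot.

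The ballot of player $i$ depends only on $\mu_i$, and she abstains at a given vertex with probability at most $p_i(\delta)$. By Theorem~\ref{thm:sperner}, the event $E_r$ that the ballots are compatible has probability at least $\prod_i(1-p_i(\delta))$. The same lower bound then holds for the event that infinitely many $E_r$ occur.

Fix an outcome in this last event. For infinitely many $r$ we have a cell $(v^1,\dots,v^n)$ and a permutation $\pi$ such that
$$\mu_i\big(I_{\pi(i)}(v^i)\big)\geq\mu_i\big(I_l(v^i)\big)+\delta\qquad\text{for all $i$ and all $l\neq\pi(i)$.}$$
Along a subsequence, $\pi$ is constant and the cells converge to a point $x\in\DD$. By continuity, $(x,\pi)$ has margin at least $\delta$. \qed

\begin{Rem}\label{rem:sharp}
The inequality can be an equality. Let $n=2$, and let $M_1,M_2$ be independent and uniform in $[1/3,2/3]$. Let $\mu_i$ have median $M_i$ and density $1$ on $[M_i-1/4,M_i+1/4]$. For $\delta\leq1/3$, the gap of player $i$ is less than $\delta$ exactly when the cut is at distance less than $\delta/2$ from $M_i$. Hence $p_i(\delta)=3\delta$, while
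$$\PP(\Delta\geq\delta)=\PP(|M_1-M_2|\geq\delta)=(1-3\delta)^2.$$
Independence cannot be dropped: if all players share the same random measure, then $\Delta=0$.
\end{Rem}

\section{Estimates for $p_i(\delta)$}\label{sec:gap}

It remains to prove Proposition~\ref{prop:gap}. We fix a player and a point $x\in\DD$, and we drop both from the notation. Put
$$w_{kj}=\nu_j(I_k),\qquad Y_k=\sum_{j=1}^mw_{kj}X_j.$$
The $w_{kj}$ are deterministic, $\sum_kw_{kj}=1$ for each $j$, and $\mu(I_k)=Y_k/S$. We say that piece $k$ \emph{meets} $j$ if $w_{kj}>0$, and that it \emph{contains} $j$ if $w_{kj}=1$. Since the $I_k$ and the $W_j$ are intervals, two facts hold:
\begin{itemize}
\item two distinct pieces meet at most one common index;
\item a piece that contains no index meets at most two, and if it meets two they are consecutive.
\end{itemize}

\subsection{The smoothed model}

\begin{proof}[Proof of Proposition~\ref{prop:gap}(1)]
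Since $X_j\in(0,2]$, we have $\varphi\geq1/2$. The bound is thus trivial unless $\delta\leq1/(8n)$, which we now assume.

For each piece $k$ we define a set $J_k$ of at most two indices. If $k$ contains an index, $J_k$ consists of one such index. Otherwise $J_k$ is the set of all $j$ with $w_{kj}\geq1/8$. For $j\in J_k$, consider the event
$$E_{kj}=\Big\{\big|Y_k-\max\{Y_h:\ w_{hj}=0\}\big|<2\delta\Big\},$$
taken to be empty if every piece meets $j$. The maximum does not involve $X_j$, while $Y_k$ is an affine function of $X_j$ with slope at least $1/8$. Given the other weights, $E_{kj}$ confines $X_j$ to an interval of length at most $32\delta$. So $\PP(E_{kj})\leq32\varphi\delta$. There are at most $2n$ such events, and it suffices to show that one of them occurs when $g<\delta$.

Suppose that $g<\delta$, and let $k,l$ be the two best pieces. We claim that, after exchanging $k$ and $l$ if necessary, some $j\in J_k$ satisfies $w_{lj}=0$. This is clear if one of the two pieces contains an index. Otherwise each of them meets at most two indices. The best piece is worth at least $1/n$, so $\mu(I_k)+\mu(I_l)\geq2/n-\delta\geq15/(8n)$. Every witness interval is worth at most $3/(2n)$, whence
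$$\sum_j(w_{kj}+w_{lj})\geq\frac54.$$
If the two pieces meet a common index, this index contributes at most $1$. At most two other coefficients are then non-zero, and one of them is at least $1/8$. If they meet no common index, at most four coefficients are non-zero, and one of them is at least $5/16$. This proves the claim.

For this $j$, the set $\{h: w_{hj}=0\}$ contains $l$ and not $k$. So the maximum in $E_{kj}$ equals $Y_l$. As $|Y_k-Y_l|<\delta S\leq2\delta$, the event $E_{kj}$ occurs.
\end{proof}

\begin{Rem}\label{rem:coarse}
The witness intervals must be fine enough. If a single interval carried all the value of every player, its weights would disappear in the normalization and Stromquist's theorem would apply unchanged. Moreover, suppose that the $W_{ij}$ and $\nu_{ij}$ do not depend on $i$, and that $2m<n-1$. In every connected division some witness interval then holds three cuts, hence two whole pieces. All players rank these two pieces in the same way, so $\Delta=0$ whatever the weights. A positive margin thus requires, in general, a number of witness intervals at least linear in $n$.
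\end{Rem}

\subsection{The full independence model}
We now assume $H_1(m)$. Let $0<\beta\leq1/2$. We call piece $k$ \emph{large} if $w_{kj}\geq1/2+\beta$ for some $j$, and \emph{small} otherwise. Put $D_k=Y_k-\max_{l\neq k}Y_l$.

\begin{Lem}\label{lem:large}
We have
$$\PP(g<\delta)\leq\frac{m\delta}{\beta}+\Big(\frac2e\Big)^m+\sum_{k\text{ small}}\PP(D_k\geq0).$$
\end{Lem}

\begin{proof}
By Markov's inequality, $\PP(S>2m)\leq e^{-m}\,\EE(e^{S/2})=(2/e)^m$. If $g<\delta$ and $S\leq2m$, a best piece $k$ satisfies $0\leq D_k<2m\delta$. It remains to bound the probability that this happens for a large piece.

Let $w_{kj}\geq1/2+\beta$, and fix all weights except $X_j$. Every other piece has $w_{lj}\leq1/2-\beta$. So $D_k$ is a continuous function of $X_j$ that increases with slope at least $2\beta$. The event $D_k\geq0$ reads $X_j\geq y_0$ for some $y_0\geq0$, and $0\leq D_k<2m\delta$ implies $y_0\leq X_j<y_0+m\delta/\beta$. As $X_j$ is exponential,
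$$\PP(0\leq D_k<2m\delta)\leq\frac{m\delta}{\beta}\,\PP(D_k>0).$$
The events $\{D_k>0\}$ are disjoint, so the sum over the large pieces is at most $m\delta/\beta$.
\end{proof}

A small piece $k$ contains no index. Hence there is a $j$ such that
\begin{equation}\label{eq:small}
Y_k\leq\big(\tfrac12+\beta\big)\Gamma,\qquad\text{where }\Gamma=X_j+X_{j+1}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:gap}(3)]
Take $\beta=1/2$. If $k$ is small and $D_k\geq0$, then $\Gamma/S\geq1/n$. The variable $\Gamma/S$ has the Beta$(2,m-2)$ law, so
$$\PP(D_k\geq0)\leq\Big(1-\frac1n\Big)^{m-2}\Big(1+\frac{m-2}{n}\Big)\leq e\Big(1+\frac mn\Big)e^{-m/n}.$$
For $m\geq4n\ln n$ this is $\bigO(n^{-4}\ln n)$. There are at most $n$ small pieces, and Lemma~\ref{lem:large} concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}(2)]
Take $\beta=1/(16\ln n)$. By Lemma~\ref{lem:large}, it suffices to prove that $\PP(D_k\geq0)=\bigO\big(1/(n^2\ln n)\big)$ for each small piece $k$.

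There are $n-1$ cuts, so at least $m-n+1$ indices are contained in a piece, and that piece is never $k$. Discard the indices $j$ and $j+1$ of \eqref{eq:small}. Within each of the $n-1$ other pieces, group the remaining indices that it contains into pairs, losing at most one index per piece. At least $m-2n\geq n$ indices are paired, so we get $r=\lceil n/2\rceil$ disjoint pairs.

Let $\Gamma_1,\dots,\Gamma_r$ be the total weights of these pairs, and let $M$ be their maximum. Then $\max_{l\neq k}Y_l\geq M$. The variables $\Gamma,\Gamma_1,\dots,\Gamma_r$ are independent, and each has the tail function $R(y)=(1+y)e^{-y}$. By \eqref{eq:small},
$$\PP(D_k\geq0)\leq\EE\big(R(aM)\big),\qquad\text{where } a=\frac{2}{1+2\beta}\in[2-4\beta,2].$$

When $\frac12\ln n\leq M\leq4\ln n$, we have $4\beta M\leq1$, and therefore
$$R(aM)\leq2(1+M)e^{-2M}e^{4\beta M}\leq\frac{2e\,R(M)^2}{1+M}\leq\frac{4e\,R(M)^2}{\ln n}.$$
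The variable $R(M)$ is the minimum of $r$ independent uniform variables in $[0,1]$, so
$$\EE\big(R(M)^2\big)=\frac{2}{(r+1)(r+2)}\leq\frac8{n^2}.$$
For the other values of $M$ we use
\begin{gather*}
\PP\big(M<\tfrac12\ln n\big)\leq\big(1-n^{-1/2}\big)^r\leq e^{-\sqrt n/2},\\
\PP(M>4\ln n)\leq rR(4\ln n)\leq\frac{1+4\ln n}{n^3}.
\end{gather*}
Altogether,
\[
\PP(D_k\geq0)\leq\frac{32e}{n^2\ln n}+e^{-\sqrt n/2}+\frac{1+4\ln n}{n^3}=\bigO\Big(\frac1{n^2\ln n}\Big).\qedhere
\]
\end{proof}

\section*{Conclusion}
No protocol finds a connected envy-free division on every input. Yet after a relative perturbation of size $\sigma$ of $n$ values per player, as in $H_3(\sigma)$, one round of $\bigO(n^4/(\sigma\eta))$ queries finds one with probability at least $1-\eta$, whatever the original measures. The reason is that, for independent players, a strictly envy-free division exists as soon as ties are unlikely in each fixed division.

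Three questions remain open. The first is whether Theorem~\ref{thm:main} extends to $H_1(m)$ with $m=n$. The second is whether the expected number of queries can be made polynomial under $H_3(\sigma)$ with no regularity assumption. The third concerns the mediator's own work, which in our protocol is an exhaustive search: we do not know whether it can be done in polynomial time under $H_1(m)$.

\end{document}
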